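# Does a Larger V Really Cost Less? Trace-by-Trace Monotonicity of COCA and Drift-Plus-Penalty Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The COCA algorithm of Ren and He trades data center cost against carbon deficit through a parameter $V$, which is tuned on the belief that raising it lowers the cost. The usual analysis shows only that an upper bound on the cost falls. We compare the actual costs of two runs with parameters $V<V'$ on the same arbitrary trace, assuming that each slot's problem is solved exactly. Let $M$ bound the queue increments and their differences within a slot. With one queue, as in COCA, the larger parameter costs at most $2M^2/V'$ more per slot, which is tight within a factor of 4. With any number of queues and costs that are $(1/L)$-strongly convex in the increments, it never costs more if $V+V'\ge L$, and this threshold is exact. With two queues and no convexity, the worst excess is exactly $M^2/(2(V'-V))$ for $V'\le 2V$. Finally, with two or more queues, we consider smooth, nondecreasing, strictly convex Lyapunov functions with positive definite Hessian. Among these, only weighted sums of squares make the worst-case excess from doubling $V$ vanish as $V$ grows.

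**Keywords:** Carbon neutrality, Data center, Drift-plus-penalty, Lyapunov function, Monotonicity, Parameter tuning.

## 1. INTRODUCTION

A carbon-neutral data center must spread a yearly energy allowance over hours whose workloads and prices are not yet known. COCA [11] does this by keeping a carbon deficit queue $q$ and charging itself $q/V$ for each unit of grid electricity. It is an instance of the drift-plus-penalty method [9], and its behavior depends heavily on $V$.

Ren and He suggest finding $V$ by trial and error, raising it when the cost is too high and allowance is left over. Their Figure 2 supports this advice: on one trace, the cost falls and the deficit rises with $V$. Similar plots appear throughout the literature on Lyapunov optimization.

The accompanying theorems do not imply these plots. They bound the cost from above by a benchmark plus $O(1/V)$, and a function with a decreasing upper bound need not decrease. Nor is monotonicity obvious. A run with a larger $V$ consumes more at first, may then carry a higher carbon price, and may have to save energy at a bad moment. Online algorithms can be hurt by extra room, as Bélády's anomaly in paging shows [4].

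In this paper, we ask whether the tradeoff curve is monotone on *every* trace. Our study departs from earlier analyses in three respects.

• **Objective:** We compare the algorithm with itself at another parameter value. We assume no statistical model, lookahead window or feasibility of the long-term constraint.

• **Approach:** We apply a drift argument to the *difference* between the two runs' queues. For lower bounds, we steer this difference around closed loops.

• **Performance:** For strongly convex costs, monotonicity is exact above a sharp threshold (Theorem 1). For COCA with discrete speeds and bounded increments, it holds up to $O(1/V')$ per slot, however close the two parameters are (Theorem 2). With several queues, approximate monotonicity singles out weighted sums of squares among smooth, nondecreasing, strictly convex Lyapunov functions with positive definite Hessian (Theorem 3). Theorem 4 gives the matching lower bounds.

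Sections 2 and 3 set up the model and the question. Section 4 states the comparison theorems, and Section 5 shows how far they are tight. Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendices.

**Table 1: Main symbols. Primes refer to the second run and never denote derivatives.**

| Notation | Description |
|---|---|
| $c_t,\ e_t$ | Cost and queue increment chosen in slot $t$ |
| $q_t,\ \mu_t$ | Queue and price |
| $C(t)$ | Total cost of slots $0,\dots,t-1$ |
| $h$ | $V'-V$ |
| $d_t,\ u_t$ | $q'_t-q_t$ and $e'_t-e_t$ |

## 2. MODEL

### 2.1 Traces and runs

There are $m\ge1$ queues. A *trace* is a sequence of *menus*, one per slot. A menu is a nonempty compact set of options $(c,e)\in\mathbb R\times\mathbb R^m$, each consisting of a cost and a queue increment.

A *run* with parameter $V>0$ starts from $q_0=0$. In slot $t$ it posts the price $\mu_t=q_t/V$, picks an option $(c_t,e_t)$ minimizing $c+\mu_t\cdot e$, and sets
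$$q_{t+1}=[q_t+e_t]^+ \tag{1}$$
coordinatewise. Ties are broken arbitrarily. We write $C(t)=\sum_{\tau<t}c_\tau$.

A trace is *$M$-bounded* if $|e|\le M$ and $|e-\tilde e|\le M$ for all increments $e,\tilde e$ in the same menu. Norms are Euclidean.

### 2.2 Data center

COCA is the case $m=1$. An option is a feasible choice of server speeds and loads. Its cost is the electricity bill at price $w(t)$ plus $\beta$ times the delay. Its increment is the grid draw minus the slot's allowance $z(t)$ of off-site renewables and credits. The allowance shifts all options equally, so the decision does not require knowing it.

The carbon deficit is $\sum_{\tau<t}e_\tau$, which is at most $q_t$. The trace is $M$-bounded if the grid draw and the allowance lie in $[0,M]$.

COCA resets its queue, and may change $V$, at the start of each frame. Each frame is thus a fresh run, and our bounds apply frame by frame.

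### 2.3 Regular traces

Let $L\in(0,\infty]$. A trace is *$L$-regular* if, whenever $(c,e)$ and $(\tilde c,\tilde e)$ are optimal in the same menu at prices $\mu\ge0$ and $\tilde\mu\ge0$ respectively,
$$\tilde c+\mu\cdot\tilde e\ \ge\ c+\mu\cdot e+\frac{|\tilde e-e|^2}{2L}. \tag{2}$$

Every trace is $\infty$-regular. A trace is $L$-regular if each menu is the graph of a $(1/L)$-strongly convex cost over a convex set of increments.

For $m=1$, it also suffices that the optimal increment be an $L$-Lipschitz function $e(\nu)$ of the price $\nu$. Indeed, $e(\nu)$ is then the derivative of the concave optimal value, so
$$\tilde c+\mu\tilde e-c-\mu e=\int_{\tilde\mu}^{\mu}\big(\tilde e-e(\nu)\big)\,d\nu\ \ge\ \frac{(\tilde e-e)^2}{2L}.$$

For example, take identical single-speed servers with static power $p_s$, and let the number $n$ of active servers be real. If the workload equals the capacity of $\rho$ servers, the delay in [11] is $\rho+\rho^2/(n-\rho)$. For $w>0$, the optimal $n$ is $\rho+\rho\sqrt{\beta/(p_s(w+\mu))}$, clipped to an interval that does not depend on $\mu$. Hence one may take
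$$L=\sup_t\ \frac{\rho(t)\sqrt{\beta p_s}}{2\,w(t)^{3/2}}.$$

## 3. PROBLEM FORMULATION

### 3.1 Comparing two runs

Fix a trace and two runs with parameters $V<V'$. We want upper bounds on $C'(t)-C(t)$ at every time $t$. For lower bounds we use the long-run *excess*
$$\limsup_{t\to\infty}\frac{C'(t)-C(t)}{t}.$$
A positive excess means that raising $V$ has raised the average cost.

### 3.2 What the standard analysis gives

For i.i.d. inputs, under the usual assumptions, both average costs are within $O(1/V)$ of the same optimum [9], and so are close to each other. On an arbitrary trace this reasoning fails. The $T$-step lookahead benchmark is not a lower bound, and either run may beat it by a wide margin.

One could instead use the first run as the comparator in the usual drift argument. If its queue is at most $Q$, this gives an error of order $M(M+Q)/V'$ per slot. But $Q$ is typically proportional to $V$, so for $V'=2V$ the error does not vanish as $V$ grows. The bounds of Theorems 1 and 2 do not depend on $Q$.

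## 4. MONOTONICITY IN V

### 4.1 Any number of queues

**THEOREM 1.** *On every $L$-regular trace, for all $0<V<V'$ and all $t$,*
$$C'(t)-C(t)\ \le\ -\frac{|q'_t-q_t|^2}{2h}+\frac1{2h}\Big(1-\frac{V+V'}{L}\Big)\sum_{\tau<t}|e'_\tau-e_\tau|^2. \tag{3}$$
*Moreover:*

**a.** *If $V+V'\ge L$, then $C'(t)\le C(t)$.*

**b.** *If the trace is $M$-bounded, then $C'(t)-C(t)\le M^2t/(2h)$, even when $L=\infty$.*

**c.** *If $m=1$ and $V'\ge L$, then $q'_t\ge q_t$ and $\sum_{\tau<t}e'_\tau\ge\sum_{\tau<t}e_\tau$.*

PROOF. See Appendix A. ■

For the data center of Section 2.3, both trends in Figure 2 of [11] therefore hold on the range $V\ge L$, for every trace and at every time. In case (a), inequality (3) also shows that any difference in backlog comes with a saving of at least $|q'_t-q_t|^2/(2h)$.

### 4.2 One queue with discrete speeds

Discrete speeds generally force $L=\infty$, and Theorem 1(b) is weak when $V'$ is close to $V$. With one queue, this weakness can be removed, even for nonlinear prices.

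A *capacity curve* is an increasing bijection $W$ of $[0,\infty)$. A *$W$-run* posts the price $\mu_t=W^{-1}(q_t)$ and otherwise follows Section 2.1. COCA has $W(\mu)=V\mu$.

**THEOREM 2.** *Let $m=1$, and let $W,W'$ be capacity curves such that $H=W'-W$ is nondecreasing. On every $M$-bounded trace and for all $t$,*
$$-M\le q'_t-q_t\le M+\sup H,\qquad C'(t)-C(t)\le 2M\sum_{\tau<t}(\mu'_{\tau+1}-\mu'_\tau)^+. \tag{4}$$
*In particular, COCA satisfies $C'(t)-C(t)\le 2M^2t/V'$ for all $0<V<V'$.*

PROOF. See Appendix B. ■

One curve can satisfy this hypothesis against many values of $V$ at once. This gives a substitute for trial and error. Choose a tolerated queue length $Q>0$ and an upper estimate $\bar V$ of the right parameter, and post the price
$$\mu(q)=\begin{cases}q/\bar V,& q\le Q,\\ (Q/\bar V)\exp(q/Q-1),& q>Q.\end{cases} \tag{5}$$

**COROLLARY 1.** *Consider an $M$-bounded one-queue trace. Let $V\le\bar V$ be any parameter, chosen in hindsight, whose run keeps its queue at most $Q$ through time $t$. Through time $t$, rule (5) costs at most $2\exp(M/Q)M^2t/V$ more than that run, and its queue is at most $Q(1+\ln(\bar V/V))+M$.*

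PROOF. See Appendix B. ■

The corollary concerns a cap on the running queue. It does not promise exact neutrality at the end of the year.

### 4.3 Other Lyapunov functions

Power and exponential functions are common alternatives to the quadratic Lyapunov function. Call $\Phi:[0,\infty)^m\to\mathbb R$ *admissible* if:

- it is strictly convex and continuously differentiable, with $\nabla\Phi\ge0$; and
- in the interior of the orthant, it is $C^3$ with positive definite Hessian.

A *$\Phi$-run* with parameter $V$ posts the price $\nabla\Phi(q_t/V)$. Section 2.1 is the case $\Phi(x)=|x|^2/2$. For $\kappa>1$, let $\Gamma_{\Phi,\kappa}(V)$ be the supremum of the excess over all 1-bounded traces and $\Phi$-runs with parameters $V$ and $V'=\kappa V$.

With one queue, Theorem 2 gives $\Gamma_{\Phi,\kappa}(V)=O(1/V)$ whenever $\nabla\Phi$ is a Lipschitz bijection of $[0,\infty)$. With more queues, this freedom disappears.

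**THEOREM 3.** *Let $m\ge2$ and $\kappa>1$, and let $\Phi$ be admissible.*

**a.** *If $\Phi(x)=\Phi(0)+\frac12\sum_i k_ix_i^2$ with all $k_i>0$, then*
$$\Gamma_{\Phi,\kappa}(V)\le \frac{\max_i k_i}{2(\kappa-1)V}.$$

**b.** *For every other admissible $\Phi$, we have $\liminf_{V\to\infty}\Gamma_{\Phi,\kappa}(V)>0$. This is witnessed by eventually periodic traces, depending on $V$, with no ties and with costs and prices bounded independently of $V$.*

PROOF. See Appendix C. ■

For instance, let a data center track two budgets using $\sum_i\exp(x_i)$, or $\sum_i x_i^p$ with $p>1$ and $p\ne2$. However large $V$ is, there is a trace on which doubling it raises the average cost by a fixed amount.

## 5. WORST-CASE TRACES

We next show that the error terms in Theorems 1 and 2 are real.

**THEOREM 4.** *Let $0<V<V'$, $M>0$ and $\epsilon\in(0,1)$. Each of the following occurs on an eventually periodic trace with bounded queues and no ties.*

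**a.** *If $V+V'<L<\infty$, an $L$-regular one-queue trace has positive excess.*

**b.** *An $M$-bounded trace for COCA with one two-speed server has excess at least $(1-\epsilon)M^2/(2V')$, although both runs use the same electricity on average.*

**c.** *On another such COCA trace, the run with $V'$ uses on average at least $M/5$ less electricity per slot.*

**d.** *If $V'\le2V$, an $M$-bounded two-queue trace has excess at least $(1-\epsilon)M^2/(2h)$. The costs in its periodic part are bounded in terms of $M$, $h$ and $\epsilon$ alone.*

PROOF. See Appendix D. ■

Parts (a) and (d) show that the threshold and the constant in Theorem 1(a,b) are exact. Part (b) matches Theorem 2 within a factor of 4.

Part (c) shows that the two trends in Figure 2 of [11] have different standing. With discrete speeds, cost is nearly monotone on every bounded trace, but total carbon deficit is not.

Part (d) separates one queue from two. Passing from $V$ to $V+1$ costs $O(M^2/V)$ per slot with one queue, but can cost almost $M^2/2$ with two.

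## 6. RELATED WORK

**Lyapunov optimization.** The $[O(1/V),O(V)]$ tradeoff is known for i.i.d. and Markov inputs [7, 9]. For arbitrary inputs, Neely [10], Ren and He [11], and Liang and Modiano [8] compare against policies with finite lookahead. Work on dual descent and budget pacing bounds regret or competitive ratios against offline benchmarks [3, 6], and exponential Lyapunov functions give strong bounds under adversarial constraints [12]. These guarantees measure a run against an outside benchmark. We know of no earlier result that orders drift-plus-penalty runs on every trace, or that characterizes quadratic Lyapunov functions by such an order.

**Comparing algorithms on one input.** The closest question we know is that of Abdelraouf and Shamma [1]. They ask when one no-regret learning dynamic outperforms another, and prove, among other things, monotonicity in a gain for sinusoidal payoffs. They study continuous-time learning from payoff signals, whereas we study discrete menus and reflected queues.

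**Borrowed ideas.** Combining two optimality inequalities is the classical way to prove monotonicity in a static penalty parameter [5]. Appendix A joins it to a drift argument. Prices of the shape (5) come from online routing and knapsack problems [2, 13]. Our contribution there is the comparison with the whole family of COCA runs.

## 7. CONCLUSION

Raising $V$ never raises the cost on an $L$-regular trace once $V+V'\ge L$. For COCA with discrete speeds and bounded increments, it raises the cost by at most $O(1/V')$ per slot. With several queues, approximate monotonicity under a fixed ratio $V'/V$ holds for weighted sums of squares and for no other admissible Lyapunov function. Our lower bounds use adversarial traces, and we make no claim about how often such behavior occurs in measured workloads.

## APPENDIX

We omit the index $t$ within a slot. By (1), each coordinate of $d_{t+1}$ lies between $0$ and the corresponding coordinate of $d_t+u_t$.

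## A. PROOF OF THEOREM 1

Apply (2) at each run's own price and multiply by that run's parameter:
$$V(c'-c)+q\cdot u\ \ge\ \frac{V|u|^2}{2L},\qquad V'(c'-c)+q'\cdot u\ \le\ -\frac{V'|u|^2}{2L}. \tag{6}$$
Subtracting the first inequality from the second gives
$$h(c'-c)+d\cdot u\le-\frac{(V+V')|u|^2}{2L}.$$
Also $|d_{t+1}|^2\le|d_t|^2+2\,d_t\cdot u_t+|u_t|^2$. Hence
$$h(c'_t-c_t)+\frac{|d_{t+1}|^2-|d_t|^2}{2}\le\frac12\Big(1-\frac{V+V'}L\Big)|u_t|^2 .$$
Summing from $d_0=0$ proves (3), and parts (a) and (b) follow.

For (c), divide the inequalities in (6) by $V$ and $V'$ and subtract, obtaining $(\mu-\mu')u\ge u^2/L$. Suppose $d\ge0$. If $u<0$, then
$$|u|\le L(\mu'-\mu)\le Ld/V'\le d.$$
Thus $d+u\ge0$ in all cases, and $0\le d_{t+1}\le d_t+u_t$. By induction, $0\le d_t\le\sum_{\tau<t}u_\tau$. ■

## B. PROOFS OF THEOREM 2 AND COROLLARY 1

Optimality of the two choices gives
$$-\mu u\le c'-c\le-\mu'u. \tag{7}$$
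In particular, $(\mu'-\mu)u\le0$. The quantity $d-H(\mu')=W(\mu')-W(\mu)$ has the sign of $\mu'-\mu$, so
$$\big(d-H(\mu')\big)\,u\le0,\qquad |u|\le M. \tag{8}$$
Since $H\ge H(0)=0$, we have $u\ge0$ when $d<0$, and $u\le0$ when $d>\sup H$. The queue bounds in (4) follow by induction.

For the cost bound, let $\hat H(\nu)=\int_0^\nu H$. For $x\in\mathbb R$ and $p\ge0$, define
$$\Psi(x,p)=\sup_{\nu\ge0}\Big\{\nu(x+M)-\hat H(\nu)-2M(\nu-p)^+\Big\}\in[0,\infty].$$
This function is convex and nondecreasing in $x$, and $\Psi(x,0)=0$ for $x\le0$. Put $p=\mu'_t$ and $\tilde p=\mu'_{t+1}$. We follow $\Psi$ through one slot in three steps.

*Decision.* Let $\psi(x)=\Psi(x,p)-px$. Taking $\nu=p$ shows that $\psi\ge pM-\hat H(p)$. Equality holds on the interval $I=[H(p)-M,H(p)+M]$. Indeed, for $x\in I$, the concave expression in braces has slope at least $x+M-H(p)\ge0$ to the left of $p$, and at most $x-M-H(p)\le0$ to the right.

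By (8), $d+u$ lies in the convex hull of $I\cup\{d\}$. Since $\psi$ is convex and minimal on $I$, we get $\psi(d+u)\le\psi(d)$. That is,
$$\Psi(d+u,p)\le\Psi(d,p)+pu .$$

*Price change.* Since $(\nu-p)^+\le(\nu-\tilde p)^++(\tilde p-p)^+$,
$$\Psi(d+u,\tilde p)\le\Psi(d+u,p)+2M(\tilde p-p)^+ .$$

*Truncation.* We claim that $\Psi(d_{t+1},\tilde p)\le\Psi(d+u,\tilde p)$. If $d_{t+1}\le d+u$, this follows from monotonicity. Otherwise the primed queue was truncated in (1). Then $\tilde p=0$ and $d_{t+1}\le0$, so the left side is zero.

Write $\Psi_t=\Psi(d_t,\mu'_t)$, so that $\Psi_0=0$. The three steps show inductively that $\Psi_t$ is finite. Together with (7), they give
$$c'_t-c_t\le\Psi_t-\Psi_{t+1}+2M(\mu'_{t+1}-\mu'_t)^+ .$$
Summing and using $\Psi_t\ge0$ proves (4). For COCA, $H(\mu)=h\mu$, and the primed price rises by at most $M/V'$ per slot. ■

**Proof of Corollary 1.** The capacity curve $W'$ of rule (5) has slope $\min\{\bar V,Q/\mu\}$, which is at least $V$ on $[0,Q/V]$. Define $W(\mu)=V\mu$ on this interval, and continue $W$ parallel to $W'$ beyond it. Through time $t$, the given run is a $W$-run.

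The difference $H$ is nondecreasing, and $\sup H=W'(Q/V)-Q=Q\ln(\bar V/V)$. So (4) gives the queue bound. Below that bound, the slope of (5) is at most $\exp(M/Q)/V$. The price thus rises by at most $M\exp(M/Q)/V$ per slot, and (4) gives the cost bound. ■

## C. PROOF OF THEOREM 3

For (a), multiply coordinate $i$ of every queue and increment by $\sqrt{k_i}$. This turns a $\Phi$-run into an ordinary run on a $\sqrt{\max_i k_i}$-bounded trace, so Theorem 1(b) applies.

For (b), call $c'-c$ the *gain* of a slot. We build traces from two kinds of slots.

- A *forced slot* has the single option $(0,e)$ and zero gain.
- A *split slot* is available for increments $e,e'$ whenever $(\mu'-\mu)\cdot u<0$, where $u=e'-e$. Its menu is $\{(0,e),(c,e')\}$ with $-\mu\cdot u<c<-\mu'\cdot u$. The unprimed run strictly prefers the first option, and the primed run the second. The gain $c$ can be arbitrarily close to $-\mu'\cdot u$.

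### C.1 Moves

Let $P=\nabla\Phi$ and $\eta=1-1/\kappa$, and recall that $h=(\kappa-1)V$. Describe the state by $x=q/V$ and $a=d/h$. The two prices are $P(x)$ and $P(x'(a))$, where
$$x'(a)=q'/V'=(1-\eta)x+\eta a .$$
A state is *valid* if $x\ge0$ and $x'(a)\ge0$. For fixed $a$, the valid $x$ form a convex set. We use three moves, each specified independently of $V$ and implemented by $O(V)$ slots with 1-bounded menus.

*Shift.* Forced slots move $x$ along a segment between two valid states, leaving $a$ unchanged.

*Leg.* Fix $x$ and a segment from $a$ to $\tilde a$. The leg is *allowed* if $(x,\xi)$ is valid for every $\xi$ on the segment and
$$\big(P(x'(\xi))-P(x)\big)\cdot(\tilde a-a)<0\qquad\text{for all }\xi\in[a,\tilde a). \tag{9}$$
To perform it, shift to $x$. Then use $n=\lceil h|\tilde a-a|\rceil$ split slots with $e=0$ and $e'=h(\tilde a-a)/n$, each with gain within $1/V$ of its upper limit. By convergence of Riemann sums, the total gain divided by $h$ tends to $-\int_a^{\tilde a}P(x'(\xi))\cdot d\xi$ as $V\to\infty$.

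*Flush.* Forced slots decrease coordinate $i$ until both runs' $i$-th queues are empty. This sets $a_i=0$ and leaves the other coordinates unchanged.

Define the *surplus* of a move as its limiting gain divided by $h$, plus the change in $\Phi(a)$. A shift has zero surplus, and a leg has surplus
$$\int_a^{\tilde a}\big(P(\xi)-P(x'(\xi))\big)\cdot d\xi. \tag{10}$$
The point $a$ will leave the orthant only in Section C.3, where $\Phi$ is a polynomial and so is defined everywhere.

*Fair paths.* Any two points of the orthant can be joined by legs whose total surplus is arbitrarily close to zero. Cut the segment between them into short pieces, and on each piece take $x$ to be its endpoint $\tilde a$. Then $x'(\xi)-x=\eta(\xi-\tilde a)$ is a negative multiple of $\tilde a-a$, so strict convexity gives (9). As the pieces shrink, $|x'(\xi)-\xi|$ tends to zero uniformly. By uniform continuity of $P$ on the segment, so does the total surplus.

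Now suppose that some finite sequence of moves starts and ends at the same point $a$ of the orthant and has positive total surplus. Reach that point from $a=0$ by a fair path, and repeat the sequence forever, closing each repetition with a shift. The changes in $\Phi$ cancel, so for large $V$ each period gains $\Omega(V)$ in $O(V)$ slots. All scaled states stay in a fixed compact set, so prices and costs are bounded independently of $V$. This gives the conclusion of (b).

It remains to show that if no such cycle exists, then $\Phi$ has the form in (a).

### C.2 The function is quadratic

Let $x$ and $a$ be interior points, and write $x'=x'(a)$. We claim that
$$P(x')-P(x)\quad\text{and}\quad P(x')-P(a)\quad\text{are linearly dependent.} \tag{11}$$
Otherwise, some $\zeta$ has negative inner product with both vectors. By continuity, for small $\varepsilon>0$ the leg from $a$ to $a+\varepsilon\zeta$ with this $x$ is allowed, and its surplus (10) is positive. A fair path back then completes a cycle of positive surplus.

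Fix an interior point $x_0$ and a vector $v\neq0$. Put $A=\nabla^2\Phi(x_0)$ and $S(v)=\nabla^3\Phi(x_0)[v,v,\cdot]$. For small $\tau>0$, take $x=x_0-\eta\tau v$ and $a=x_0+(1-\eta)\tau v$, so that $x'=x_0$. Taylor expansion gives
$$\frac{P(x_0)-P(x)}{\eta\tau}=Av-\frac{\eta\tau}2S(v)+o(\tau),$$
$$\frac{P(a)-P(x_0)}{(1-\eta)\tau}=Av+\frac{(1-\eta)\tau}2S(v)+o(\tau).$$
The exterior product of these vectors is $\frac\tau2\,Av\wedge S(v)+o(\tau)$, and it vanishes by (11). Hence $S(v)$ is a multiple of $Av$.

The cubic form $v\mapsto\nabla^3\Phi(x_0)[v,v,v]$ has gradient $3S(v)$, which is therefore normal to the ellipsoid $v\cdot Av=1$. The ellipsoid is connected because $m\ge2$, so the form is constant on it. Being odd, the form is zero.

Thus $\nabla^3\Phi$ vanishes in the interior. By continuity, $P(x)=Ax+b$ on the whole orthant, with $A$ symmetric and positive definite. Since $P\ge0$ there, all entries of $A$ and $b$ are nonnegative.

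### C.3 There are no linear or cross terms

Suppose that $b_i>0$, or that $A_{ij}>0$ for some $j\ne i$. Let $a$ have $a_i=0$ and all other coordinates equal to 1. Then $P_i(a)>0$.

Since $m\ge2$, we can choose $\zeta$ with $\zeta_i<0$ such that $A\zeta$ is not parallel to the $i$-th axis. There is then a vector $v$ with $v\cdot A\zeta=0$ and $v_i>0$. Scale $v$ so that $a+v$ is interior.

For small $\varepsilon>0$, consider the leg from $a$ to $\tilde a=a+\varepsilon\zeta$ with $x=\tilde a+v$. Its states are valid, because $x$ and $x'(\xi)$ are close to the interior points $a+v$ and $a+(1-\eta)v$. For $\xi\in[a,\tilde a)$,
$$\big(P(x'(\xi))-P(x)\big)\cdot\zeta=\eta\,(\xi-\tilde a)\cdot A\zeta<0,$$
so the leg is allowed. Similarly,
$$\big(P(\xi)-P(x'(\xi))\big)\cdot\zeta=(1-\eta)(\xi-\tilde a)\cdot A\zeta=O(\varepsilon),$$
so its surplus is $O(\varepsilon^2)$.

Now flush coordinate $i$. This raises $\tilde a_i$ from $\varepsilon\zeta_i$ to $0$, ends in the orthant, and has surplus $\varepsilon|\zeta_i|P_i(a)+O(\varepsilon^2)$. For small $\varepsilon$, a fair path back to $a$ completes a cycle of positive surplus. This contradiction shows that $b=0$ and that $A$ is diagonal. ■

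## D. PROOF OF THEOREM 4

**Part (a).** Use menus with cost $(e-b)^2/(2L)$, where $e$ ranges over a large interval and $b$ depends on the slot. These menus are $L$-regular. At the prices below, the minimizer is $b-L\mu$, so (6) holds with equality and $u=L(\mu-\mu')$. The choice of $b$ sets the unprimed increment freely.

Let $\delta=L(1/V-1/V')>0$, and use three slots.

1. Move both queues from $0$ to $1$.
2. Now $u=\delta$. Choose $b$ so that $q$ becomes $q^*=\delta V(1-V'/L)/h>0$. Then $q'$ becomes $q^*+\delta$.
3. Now $u=L\big(q^*/V-(q^*+\delta)/V'\big)=-\delta$. Choose $b$ so that both queues return exactly to $0$.

No truncation occurs, so (3) is an equality. It gives
$$C'(3)-C(3)=\frac{\delta^2}{h}\Big(1-\frac{V+V'}{L}\Big)>0.$$
Repeat the three slots.

**Parts (b) and (c).** Take one server with a constant positive workload and two feasible speeds. Let the faster speed use $M$ more energy and save $D$ in weighted delay cost. Given $y\in(0,M]$, set the on-site renewable supply so that the faster speed draws $y$ from the grid and the slower draws nothing. Set the allowance to $z\in[0,M]$ and the electricity price to $D/y-\theta$. This price is positive in all slots below if $\beta$, and hence $D$, is large enough.

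Up to a common constant in the cost, the menu is
$$\{(0,-z),\ (-\theta y,\ y-z)\}.$$
Call this slot $(\theta,y,z)$. A run draws $y$ if its price is below $\theta$, and nothing if its price is above $\theta$.

Let $\delta>0$ be small, and fix $\theta_1\in(\delta/V',\delta/V)$. Begin with the slot $(1,\delta,0)$, which gives $q=q'=\delta$.

For (b), alternate the slots $(\theta_1,M,0)$ and $(M/V',M,M)$. Only the primed run draws in the first, leaving $q'=\delta+M$. Only the unprimed run draws in the second, restoring $q=q'=\delta$. The excess is $(M^2/V'-\theta_1M)/2$, which tends to $M^2/(2V')$ as $\delta\to0$.

For (c), repeat the following four slots.

1. In $(\theta_1,\delta V'/V,0)$, only the primed run draws. Afterwards $\mu'>\mu$.
2. In $(\theta,M,M)$ with $\mu<\theta<\mu'$, only the unprimed run draws. Afterwards $q=\delta$ and $q'=0$.
3. In $(-1,M,\delta)$, neither run draws, and both queues become empty.
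4. In $(1,\delta,0)$, both runs draw, restoring $q=q'=\delta$.

The primed run uses $M-\delta V'/V$ less electricity per period. For small $\delta$, this is at least $M/5$ per slot.

**Part (d).** Identify $\mathbb R^2$ with $\mathbb C$, with the dot denoting the real inner product. For $\delta\in(0,\frac12)$, put
$$\sigma=\frac{1-\delta}2,\qquad k=\frac{\sigma V'}h,\qquad n=\Big\lceil\frac{2\pi k}\delta\Big\rceil,\qquad\omega=\exp(2\pi\mathrm i/n).$$
Since $V'\le2V$, we have $1-\delta\le k\le V/h$ and $V/h\ge1$. It follows that $n\ge4$, $k|\omega-1|\le\delta$ and $1/|\omega-1|\le n/4$.

With $d^*=(K,K)$, prescribe the $n$-periodic orbit
$$d_t=d^*+\frac{\omega^t}{\omega-1},\qquad q'_t=\frac{V'}h\big(d^*-\sigma\omega^t\big),\qquad q_t=q'_t-d_t .$$
Each coordinate of $q_t$ is at least $KV/h-k-n/4$. So both queues are positive for some $K>1$ depending only on $\delta$.

The increments of this orbit satisfy $u_t=\omega^t$, $|e'_t|\le\delta$ and $|e_t|\le1+\delta$. Since $\operatorname{Re}\frac1{\omega-1}=-\frac12$,
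$$V(\mu'_t-\mu_t)\cdot u_t=(d_t-h\mu'_t)\cdot u_t=\sigma-\tfrac12<0 .$$
The split slots of Appendix C therefore realize the orbit. Their gains can be arbitrarily close to
$$-\mu'_t\cdot u_t=\frac{\sigma-d^*\cdot\omega^t}{h}.$$
These numbers average to $\sigma/h$ and are bounded in terms of $\delta$ and $h$.

To enter the orbit, use $n\ge4$ to pick a phase $s$ with $d_s\ge0$. First move both queues to $Vd_s/h$ by forced slots. Then raise $d$ from $0$ to $d_s$ along a segment, by split slots with $e=0$ and $|e'|\le1$. These slots are available because $\mu'-\mu=(d-d_s)/V'$. Finally, translate the two queues to $(q_s,q'_s)$ by forced slots.

The resulting trace is $(1+\delta)$-bounded. Multiply all increments by $M/(1+\delta)$ and all costs by the square of this factor. This preserves both runs' decisions and gives an $M$-bounded trace whose excess is arbitrarily close to
$$\frac{1-\delta}{(1+\delta)^2}\cdot\frac{M^2}{2h}.$$
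Taking $\delta$ small in terms of $\epsilon$ completes the proof. ■
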